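# How sparse must data be to defeat a tester? Convex sets and monotone functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex sets under the Gaussian distribution and monotone functions under the uniform distribution can be agnostically learned in time $2^{\tilde O(\sqrt n)}$. Rubinfeld and Vasilyan showed that the cost rises to $2^{\Omega(n)}$ when the distributional assumption has to be tested. Their hard distributions occupy a tiny part of the domain. Is such sparsity the only obstacle, and how much of it is needed?

We show that it is the only obstacle, and we determine the trade-off. Suppose the examples have density at most $B$ relative to the assumed distribution. For both classes we give a tester-learner pair with run-time $2^{\tilde O(\sqrt n\log B)}$. For $n^2\le B\le 2^{\sqrt n}$, every pair needs $2^{\Omega(\sqrt n\log B)}$ samples. Thus subexponential time is possible exactly when $\log B=o(\sqrt n)$. A learner without a tester needs $2^{\Omega(n)}$ samples already at $B=\sqrt n$. The guarantee of our pair extends to arbitrary distributions, with an extra error term governed by the mass above density $B$.

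We also settle two questions that involve no density bound. The optimal run-time of a tester-learner pair for convex sets is $n^{n/8}$, up to a factor $2^{O(n)}$. Monotone functions are agnostically learnable in time $2^{\tilde O(\sqrt n)}$ under every $\lceil n/2\rceil$-wise independent distribution, while $(1/2-c)n$-wise independence can force $2^{\Omega(n)}$ samples for every fixed $c>0$.

## 1 Introduction.

### 1.1 Motivation.

Fast agnostic learners usually assume that examples come from a specific distribution $\nu$. Rubinfeld and Vasilyan [RV23] proposed pairing such a learner with a tester. The tester must accept $\nu$, and the learner must succeed on every distribution that the tester accepts.

For halfspaces this costs little. For two other classes they proved that it costs a great deal. Convex sets under the Gaussian and monotone functions on the cube are learnable in time $2^{\tilde O(\sqrt n)}$ [KOS08, BT96, KKMS08], but their tester-learner pairs need $2^{\Omega(n)}$ samples.

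The hard distributions in that proof are uniform on $2^{0.1n}$ random points. On the cube their density relative to $\nu$ is $2^{0.9n}$, and in Gaussian space they have no density at all. A user who distrusts $\nu$ may have a milder failure in mind. For example, the data may have been drawn from $\nu$ and then passed through an unknown selection rule that kept at least a $1/B$ fraction of it. The distributions that arise this way are those with density at most $B$, and we call them **$B$-bounded**.

The case $B=1$ is ordinary distribution-specific learning, and $B=\infty$ is the model of [RV23]. We ask what happens in between:

> *How large must $B$ be before testing the distributional assumption becomes expensive?*

For a fixed small error parameter, the answer is the same for both classes.

- **The cost is $2^{\tilde\Theta(\sqrt n\log B)}$** for $n^2\le B\le 2^{\sqrt n}$ (Theorems 3 and 13). The original run-time of $2^{\tilde O(\sqrt n)}$ therefore survives any quasi-polynomial $B$. Run-time $2^{o(n)}$ is achievable if and only if $\log B=o(\sqrt n)$.
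- **The logarithm is due to the tester.** A learner that must handle all $B$-bounded distributions needs $2^{\Omega(\min\{n,\,B\sqrt n\})}$ samples, even without noise (Theorem 14). Testing thus improves the dependence on $B$ exponentially, on the very classes for which it was shown to be intractable.
- **Entropy can replace density.** Relative entropy $\Delta$ from $\nu$ can be handled in time $2^{\tilde O(\sqrt n(\Delta+1))}$ (Corollary 4).

The same tools give two results in the original setting.

- For convex sets, the complexity of tester-learner pairs was known to lie between $2^{\Omega(n)}$ [RV23] and $n^{O(n)}$ (for instance, by [GKK23, KSV26]). We show that it is $n^{n/8}2^{\pm O(n)}$, for both samples and time (Theorems 11 and 15).
- It is observed in [RV23] that monotone functions are exponentially hard to learn under distributions close to $n^{0.99}$-wise independent. We show that the threshold is at $n/2$-wise independence (Theorem 19).

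### 1.2 Our techniques.

| Known about the examples | Tester | Convex sets | Monotone functions |
|---|---|---|---|
| Distributed as $\nu$ | no | $2^{\tilde O(\sqrt n)}$ [KOS08] | $2^{\tilde O(\sqrt n)}$ [BT96, KKMS08] |
| $B$-bounded, $O(1)\le B\le\sqrt n$ | no | $2^{\Omega(B\sqrt n)}$ | $2^{\Omega(B\sqrt n)}$ |
| $B$-bounded, $n^2\le B\le 2^{\sqrt n}$ | yes | $2^{\tilde\Theta(\sqrt n\log B)}$ | $2^{\tilde\Theta(\sqrt n\log B)}$ |
| Nothing | yes | $n^{n/8}2^{\pm O(n)}$ | $2^{\Theta(n)}$ [RV23] |

*Table 1: Complexity for a fixed small error parameter. Entries without a citation are proved here.*

**The tester-learner pair.** The algorithms are the familiar ones: check low-degree moments, then run polynomial regression. The usual analysis places the target between two low-degree polynomials [GKK23], and the lower bounds of [RV23] rule this out for our classes.

We instead place the target between two functions whose Fourier or Hermite tails *decay exponentially*, at rate about $1/\sqrt n$. The tester controls the low-degree parts of these functions. Beyond degree about $\sqrt n\log B$, the remainder is too small for a $B$-bounded distribution to notice.

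For a monotone function, the two bounds come from adding noise that only increases, or only decreases, coordinates. Convex sets are more delicate, because Gaussian noise erases a sharp corner and so does not give an upper bound. We first approximate the set by differences of convex functions. We then use the inequality
$$2H_\sigma\psi-H_{2\sigma}\psi\le\psi\le H_\sigma\psi,$$
valid for convex $\psi$, where $H_\sigma$ averages over Gaussian noise of scale $\sigma$. A suitable scaling of the supporting halfspaces lets us take $\sigma\approx n^{-1/4}$.

**Convex sets with no density bound.** The same inequality holds for noise that is uniform on a box, which is the noise produced by rounding to a randomly shifted grid. We show that it suffices to test the data after rounding to such a grid, with side about $n^{-1/4}$. There are about $n^{n/4}$ relevant cells, and a collision test needs the square root of this number.

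**Intractability results.** Where [RV23] plant random points, we plant random subcubes or spherical caps of measure $2^{-\Theta(w)}$. Each gets its own random label. To escape detection, the planted distribution must preserve the law of the Hamming weight or of the norm. Across the typical range of that quantity, the measure of a planted region varies by a factor $e^{O(w/\sqrt n)}$. This factor controls the density, so we can afford $w\approx\sqrt n\log B$.

### 1.3 Comments on the model.

**Is the density bound tested?** No. The lower bounds of [RV23], combined with Theorem 3, show that it cannot be certified quickly. Our tester turns a weak assumption, which by itself does not permit fast learning, into one that does. Theorem 3 also bounds the loss when the weak assumption fails on part of the data.

**Labels.** Our testers ignore labels. Our lower bounds allow the tester to use them.

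**What is not tight?** The exponents in Theorems 3 and 13 differ by a factor of up to $O(\log n)$. For monotone functions, both have the same dependence $1/\epsilon$ on the error. For convex sets, the lower bound has $1/\epsilon$ and the upper bound has $1/\epsilon^2$. The latter is the dependence obtained in [PSW26] for exactly Gaussian examples.

### 1.4 Related work.

**Testable learning.** Gollakota, Klivans and Kothari [GKK23] connected tester-learner pairs to sandwiching polynomials. They also characterized sample complexity by Rademacher complexity, up to a quadratic gap. See [BDF26] for an analogous statement about identity testing. Sandwiching polynomials of degree $\tilde O(n^5)$ for convex sets appear in [KSV26]. The exponential lower bounds for both of our classes were extended to learning with distribution shift in [KSV24]. Tests based on the moment matrix of low-degree polynomials appear, for example, in [GSSV24].

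**Bounded densities.** These are the smooth distributions of [HRS20]. Testable learning of low-dimensional concepts under distributions that are smooth relative to the Gaussian, with a multiplicative approximation factor, is studied in [DIKM26]. We are not aware of earlier work that uses a density bound to get around the lower bounds of [RV23].

**Borrowed tools.** One-sided noise and its Fourier expansion are known from [ABGM14, Lif20]. Our planted regions are the terms of Talagrand's random DNF [Tal96] and the facets of Nazarov's random polytope [Naz03]. See [KOS08, BCOST15] for lower bounds in ordinary learning of these classes. The birthday argument against the tester follows [RV23]. Collision testing goes back to [GR00], and coarse grids are used for learning convex sets in [HY22]. The positivity argument in Section 9 comes from coding theory [FT05, NS09].

## 2 Preliminaries.

### 2.1 Standard definitions.

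We consider two settings, each with a reference distribution $\nu$ and a class $\mathcal F$ of $\pm1$-valued functions.

- **Monotone:** $\nu$ is uniform on $\{\pm1\}^n$, and $\mathcal F$ consists of the monotone functions.
- **Convex:** $\nu=\mathcal N(0,I_n)$, and $\mathcal F$ consists of the functions equal to $-1$ on a convex set and to $+1$ elsewhere.

Throughout, $n$ is sufficiently large. The Euclidean norm is $|x|$. Unless indicated otherwise, expectations of functions and the $L^2$ norm $\|g\|$ refer to $\nu$. We write $g^{\le k}$ for the projection of $g$ onto polynomials of degree at most $k$, and $g^{>k}=g-g^{\le k}$. As is customary for Gaussian data, we ignore numerical precision.

For a distribution on pairs $(x,y)$, put $\mathrm{err}(h)=\Pr[h(x)\ne y]$ and $\mathrm{opt}=\inf_{f\in\mathcal F}\mathrm{err}(f)$. The marginal on $x$ is denoted by $D$.

**Definition 1 ([RV23]).** Algorithms $(\mathcal A,\mathcal T)$ with access to i.i.d. pairs form a *tester-learner pair with error $\epsilon$* if the following hold.

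1. *(Composability)* Whenever $\mathcal T$ accepts with probability at least $1/4$, the learner $\mathcal A$ outputs $h$ with $\mathrm{err}(h)\le\mathrm{opt}+\epsilon$ with probability at least $0.9$.
2. *(Completeness)* Whenever $D=\nu$, the tester $\mathcal T$ accepts with probability at least $3/4$.

### 2.2 New definition: tester-learner pairs for bounded data.

**Definition 2.** The *mass of $D$ above density $B$* is
$$\eta_B(D)=\sup_{E}\big(D(E)-B\,\nu(E)\big),$$
where $E$ ranges over measurable sets. We call $D$ *$B$-bounded* if $\eta_B(D)=0$. A *tester-learner pair for $B$-bounded data* satisfies Definition 1, with composability required only when $D$ is $B$-bounded.

Every $D$ is the sum of the measure $\min(D,B\nu)$ and a nonnegative measure of total mass $\eta_B(D)$.

## 3 A fast tester-learner pair for convex sets and monotone functions.

Fix $B\ge2$ and $\epsilon\in[1/n,1/2]$.

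**Tester-learner pair:**

- Set
$$k=\begin{cases}\left\lceil \sqrt n\,\epsilon^{-1}\ln(B/\epsilon)\right\rceil&\text{in the monotone setting,}\\[2pt] \left\lceil 4\sqrt n\,\epsilon^{-2}\ln(B/\epsilon)\right\rceil&\text{in the convex setting.}\end{cases}$$
Let $\Psi_1,\dots,\Psi_m$ be the parities, or the normalized Hermite polynomials, of degree at most $k$. A *batch* consists of $N=\lceil Cm^29^k/\epsilon^4\rceil$ samples, for a large absolute constant $C$. Write $\hat{\mathbb E}$ for the average over a batch. A batch *passes* if the matrix $(\hat{\mathbb E}[\Psi_i\Psi_j])_{i,j}$ is within $\epsilon$ of the identity in Frobenius norm.
- **Learning algorithm $\mathcal A$.**
  1. Draw 20 batches and keep the first one that passes. If none passes, output a constant.
  2. Use linear programming to find a polynomial $P$ of degree at most $k$ minimizing $\hat{\mathbb E}|y-P(x)|$.
  3. Output $\mathrm{sign}(P-t)$, with $t\in[-1,1]$ chosen to minimize the error on the batch.
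- **Testing algorithm $\mathcal T$.** Draw one batch, and accept if it passes.

**Theorem 3 (Main theorem).** *In both settings, $\mathcal A$ and $\mathcal T$ use $(2+n/k)^{O(k)}$ samples and time. If $D=\nu$, then $\mathcal T$ accepts with probability at least $3/4$. For every distribution that $\mathcal T$ accepts with probability at least $1/4$, the output of $\mathcal A$ satisfies*
$$\mathrm{err}(h)\le \mathrm{opt}+O\Big(\epsilon+\sqrt{\eta_B(D)}\Big)$$
*with probability at least $0.9$. In particular, $(\mathcal A,\mathcal T)$ is a tester-learner pair for $B$-bounded data with error $O(\epsilon)$.*

For fixed $\epsilon$, the run-time is $n^{O(\sqrt n\log B)}$. It is $2^{o(n)}$ whenever $\log B=o(\sqrt n)$, since then $k=o(n)$.

**Corollary 4.** *For fixed $\epsilon$, completeness and composability for all $D$ with $\mathrm{KL}(D\,\|\,\nu)\le\Delta$ can be achieved in time $n^{O(\sqrt n(\Delta+1))}$. The time is $2^{o(n)}$ if $\Delta=o(\sqrt n)$.*

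*Proof.* Let $\omega=dD/d\nu$. Since $\omega\ln\omega\ge-1$, we have $\mathbb E_D[\max(\ln\omega,0)]\le\Delta+1$. Therefore $\eta_B(D)\le\Pr_D[\omega>B]\le(\Delta+1)/\ln B$. Apply Theorem 3 with $\ln B=(\Delta+1)/\epsilon^2$, and rescale $\epsilon$ by a constant. ∎

The theorem rests on two lemmas, proved in Section 5. Say that $f$ has a *smooth sandwich* if there are functions $g^-\le f\le g^+$, with the inequalities holding at every point, such that
$$\mathbb E[g^+-g^-]=O(\epsilon),\qquad \|g^\pm\|=O(1),\qquad \|(g^\pm)^{>k}\|=O(\epsilon/B).\tag{1}$$
Here $k$ is as above, and the implied constants are absolute.

**Lemma 5 (Smooth sandwich lemma for monotone functions).** *Every monotone function has a smooth sandwich.*

**Lemma 6 (Smooth sandwich lemma for convex sets).** *In the convex setting, every $f\in\mathcal F$ has a smooth sandwich.*

## 4 Technical preliminaries.

In Gaussian space, the operator $T_\rho g(x)=\mathbb E_{z\sim\nu}\,g(\rho x+\sqrt{1-\rho^2}\,z)$ multiplies the degree-$j$ Hermite part $g^{=j}$ by $\rho^j$. In both settings, a polynomial $P$ of degree at most $k$ satisfies $\mathbb E[P^4]\le9^k\|P\|^4$. See [O'D14] for these facts.

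**Fact 7.** *If $g:\mathbb R^n\to\mathbb R$ is $L$-Lipschitz, then*
$$\mathrm{Var}(g)\le L^2,\qquad \|g^{>k}\|\le L/\sqrt k,\qquad \|T_\rho g-g\|\le L\sqrt{1-\rho}.$$
*Also, $\Pr[g\le\mathbb Eg-t]\le e^{-t^2/(2L^2)}$ for $t\ge0$.*

The first three bounds follow from $\sum_j j\|g^{=j}\|^2=\mathbb E|\nabla g|^2$ and $(1-\rho^j)^2\le j(1-\rho)$. The last is Gaussian concentration.

**Fact 8 (Ball [Bal93]).** *Let $K\subseteq\mathbb R^n$ be closed and convex. The points of $K$ within distance $r$ of its complement have Gaussian measure at most $4n^{1/4}r$.*

Ball bounds the Gaussian surface area of every convex set by $4n^{1/4}$. The stated form follows by integrating over the inner parallel sets of $K$, which are convex.

Finally, let $\psi$ be convex and let $z$ be a symmetric random vector. The function $s\mapsto\mathbb E_z\psi(x+sz)$ is convex and even, hence nondecreasing for $s\ge0$. Consequently, for every $x$ and $\sigma\ge0$,
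$$2\,\mathbb E_z\psi(x+\sigma z)-\mathbb E_z\psi(x+2\sigma z)\ \le\ \psi(x)\ \le\ \mathbb E_z\psi(x+\sigma z).\tag{2}$$

## 5 Proving the two main lemmas.

### 5.1 Monotone functions (Lemma 5).

Put $\delta=\epsilon/\sqrt n$. Given $x$, obtain $z$ by changing each $-1$ to $+1$ independently with probability $\delta$. Define $g^+(x)=\mathbb E[f(z)\mid x]$. Then $f\le g^+\le1$ by monotonicity.

If $x$ is uniform, then $z$ has the product distribution $\mu$ whose coordinates have mean $\delta$. By Cauchy–Schwarz,
$$\mathbb E[g^+-f]=\mathbb E_\mu f-\mathbb E_\nu f\le\sqrt{(1+\delta^2)^n-1}\le2\epsilon.$$

The functions $\prod_{i\in S}\frac{z_i-\delta}{\sqrt{1-\delta^2}}$ form an orthonormal basis under $\mu$. Let $c_S$ be the coefficients of $f$ in this basis, so that $\sum_Sc_S^2=1$. Given $x$, the coordinates of $z$ are independent and $\mathbb E[z_i-\delta\mid x]=(1-\delta)x_i$. Hence
$$g^+(x)=\sum_S c_S\Big(\frac{1-\delta}{1+\delta}\Big)^{|S|/2}\prod_{i\in S}x_i.$$
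Since $\frac{1-\delta}{1+\delta}\le e^{-2\delta}$, we get $\|(g^+)^{>k}\|\le e^{-\delta k}\le\epsilon/B$.

Define $g^-$ by changing $+1$ to $-1$ instead. The symmetric argument completes the proof of (1). ∎

### 5.2 From convex sets to convex functions.

Call $\psi:\mathbb R^n\to[0,\infty)$ *tame* if it is convex and $n^{1/4}$-Lipschitz, has $\|\psi\|\le\sqrt n$, and satisfies
$$|\psi(\lambda x)-\lambda\psi(x)|\le2(\lambda-1)\sqrt n\qquad\text{for all }x\text{ and all }\lambda\ge1.\tag{3}$$

**Proposition 9.** *For every convex $K$ there are $[0,1]$-valued functions $R^-\le\mathbf 1_K\le R^+$ with $\mathbb E[R^+-R^-]=O(\epsilon)$. Each of them has the form $1-(\psi_1-\psi_2)/\epsilon$ with $\psi_1,\psi_2$ tame.*

*Proof.* The constants $0$ and $1$ have the required form, so assume $K\ne\emptyset,\mathbb R^n$. We may also assume $\nu(K)\ge\epsilon$. Otherwise, enlarge $K$ to a parallel set of measure exactly $\epsilon$, use the function $R^+$ of that set, and take $R^-=0$.

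Write the closure of $K$ as an intersection of halfspaces $\{x:v\cdot x\le b\}$. Scale each pair $(v,b)$ so that
$$\max\big(|v|/n^{1/4},\ |b|/\sqrt n\big)=1,$$
and let $\varphi(x)=\sup_{(v,b)}(v\cdot x-b)$. This function is convex and $n^{1/4}$-Lipschitz. Since $|b|\le\sqrt n$, we have $|\varphi(\lambda x)-\lambda\varphi(x)|\le(\lambda-1)\sqrt n$. Moreover,
$$\{\varphi<0\}\subseteq K\subseteq\{\varphi\le0\},$$
because an open subset of the closure of a convex set lies in the set itself.

We claim that $\Pr[|\varphi|\le\epsilon]=O(\epsilon)$. Divide the pairs into three families, with $|v|=n^{1/4}$, with $b=\sqrt n$, and with $b=-\sqrt n$. Let $\varphi_1,\varphi_2,\varphi_3$ be the corresponding suprema, omitting empty families. At each point $\varphi$ equals one of them, so it suffices to prove the claim for each.

- Suppose $|\varphi_1(x)|\le\epsilon$. Then $x$ lies in the convex set $\{\varphi_1\le\epsilon\}$, and some pair in the first family has $v\cdot x-b>-2\epsilon$. Moving a distance $3\epsilon n^{-1/4}$ in the direction of $v$ leaves that set. By Fact 8, such points have measure at most $12\epsilon$.
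- The functions $\varphi_2+\sqrt n$ and $\varphi_3-\sqrt n$ are positively homogeneous. Given the direction of $x$, each of the events $|\varphi_2|\le\epsilon$ and $|\varphi_3|\le\epsilon$ therefore confines $\ln|x|$ to an interval of length at most $3\epsilon/\sqrt n$. The variable $\ln|x|$ is independent of the direction. Its maximum density is $2(n/2e)^{n/2}/\Gamma(n/2)\le\sqrt n$. So each event has probability at most $3\epsilon$.

For $t\in\{-\epsilon,0,\epsilon\}$, let $\psi^{(t)}=\max(\varphi-t,0)$. These functions are convex and $n^{1/4}$-Lipschitz, and they satisfy (3). They are at most $\epsilon$ on $K$, which has measure at least $1/n$. Fact 7 gives $\mathbb E\psi^{(t)}\le\epsilon+n^{1/4}\sqrt{2\ln n}$ and $\mathrm{Var}(\psi^{(t)})\le\sqrt n$. Hence they are tame.

Set
$$R^+=1-\frac{\psi^{(0)}-\psi^{(\epsilon)}}{\epsilon},\qquad R^-=1-\frac{\psi^{(-\epsilon)}-\psi^{(0)}}{\epsilon}.$$
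The function $R^+$ falls from $1$ to $0$ as $\varphi$ goes from $0$ to $\epsilon$. The function $R^-$ does so as $\varphi$ goes from $-\epsilon$ to $0$. Thus they enclose $\mathbf 1_K$ and differ only where $|\varphi|\le\epsilon$. ∎

Write $H_\sigma\psi(x)=\mathbb E_{z\sim\nu}\,\psi(x+\sigma z)$.

**Proposition 10.** *If $\psi$ is tame and $0<\sigma\le1$, then*

1. $\mathbb E[H_\sigma\psi-\psi]\le2\sigma^2\sqrt n$,
2. $\|H_\sigma\psi-\psi\|\le2\sigma^2\sqrt n+\sigma n^{1/4}$,
3. $\|(H_\sigma\psi)^{>k}\|\le2n^{1/4}k^{-1/2}e^{-\sigma^2k/4}$.

*Proof.* Let $\lambda=\sqrt{1+\sigma^2}$ and $\psi_\lambda(x)=\psi(\lambda x)$. Then $H_\sigma\psi=T_{1/\lambda}\psi_\lambda$. Tameness gives
$$\|\psi_\lambda-\psi\|\le3(\lambda-1)\sqrt n\le2\sigma^2\sqrt n.$$
Item 1 follows because $T_{1/\lambda}$ preserves expectations.

For item 2, write
$$H_\sigma\psi-\psi=T_{1/\lambda}(\psi_\lambda-\psi)+(T_{1/\lambda}\psi-\psi).$$
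The operator $T_{1/\lambda}$ is a contraction, and Fact 7 bounds the second term since $1-1/\lambda\le\sigma^2$.

For item 3, Fact 7 gives $\|(T_{1/\lambda}\psi_\lambda)^{>k}\|\le\lambda^{-k}\cdot\lambda n^{1/4}/\sqrt k$, and $\ln\lambda\ge\sigma^2/4$. ∎

### 5.3 Convex sets (Lemma 6).

Since $f=1-2\cdot\mathbf 1_K$, it suffices to find a smooth sandwich for $\mathbf 1_K$. Take $\sigma=\epsilon n^{-1/4}$. For tame $\psi$, define
$$\overline\psi=H_\sigma\psi,\qquad\underline\psi=2H_\sigma\psi-H_{2\sigma}\psi.$$
By (2), we have $\underline\psi\le\psi\le\overline\psi$ everywhere.

Apply Proposition 10 at $\sigma$ and at $2\sigma$. Both $\overline\psi-\psi$ and $\psi-\underline\psi$ have expectation $O(\epsilon^2)$ and norm $O(\epsilon)$. Our choice of $k$ gives $n^{1/4}k^{-1/2}\le\epsilon$ and $e^{-\sigma^2k/4}\le\epsilon/B$. So the parts of $\overline\psi$ and $\underline\psi$ above degree $k$ have norm $O(\epsilon^2/B)$.

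Let $R^\pm=1-(\psi_1^\pm-\psi_2^\pm)/\epsilon$ be given by Proposition 9, and put
$$g^+=1-\frac{\underline{\psi_1^+}-\overline{\psi_2^+}}{\epsilon},\qquad g^-=1-\frac{\overline{\psi_1^-}-\underline{\psi_2^-}}{\epsilon}.$$
Then $g^-\le R^-\le\mathbf 1_K\le R^+\le g^+$. Dividing the preceding estimates by $\epsilon$ gives
$$\mathbb E|g^\pm-R^\pm|=O(\epsilon),\qquad\|g^\pm-R^\pm\|=O(1),\qquad\|(g^\pm)^{>k}\|=O(\epsilon/B).$$
Together with Proposition 9, this proves (1). ∎

## 6 Proof of the main theorem via the two main lemmas.

**Run-time.** We have $m\le\binom{n+k}{k}\le(e(1+n/k))^k$ and $1/\epsilon\le k$. Both algorithms are polynomial in $N$ and $n$, which gives the stated bound.

**Completeness.** Under $\nu$, the expected moment matrix is the identity, and $\mathbb E[\Psi_i^2\Psi_j^2]\le9^k$. The expected squared Frobenius distance is therefore at most $m^29^k/N\le\epsilon^2/4$. Markov's inequality applies.

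**Composability.** On a passing batch, all polynomials $P,P'$ of degree at most $k$ satisfy
$$\big|\hat{\mathbb E}[PP']-\mathbb E[PP']\big|\le\epsilon\|P\|\|P'\|.\tag{4}$$

Fix $f\in\mathcal F$ with $\mathrm{err}(f)\le\mathrm{opt}+\epsilon$, and let $g^\pm$ be its smooth sandwich. Put
$$P^\pm=(g^\pm)^{\le k},\qquad r=|g^+-P^+|+|g^--P^-|,\qquad\eta=\eta_B(D).$$
For the analysis, mark each example *dense* or *sparse*, according to which of the two parts of $D$ described after Definition 2 produced it. An example is sparse with probability $\eta$, and
$$\mathbb E_D[r\,\mathbf 1_{\rm dense}]\le B\,\mathbb E_\nu[r]=O(\epsilon).$$

On a given batch, each of the following holds with probability at least $0.999$.

- $\hat{\mathbb E}[r\,\mathbf 1_{\rm dense}]=O(\epsilon)$, by Markov's inequality.
- The fraction of sparse examples is at most $\eta+\epsilon^2$, by Hoeffding's inequality.
- Empirical and true errors differ by at most $\epsilon$ for $f$ and for all signs of polynomials of degree at most $k$. The latter class has VC dimension at most $m$.

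Suppose $\mathcal T$ accepts with probability at least $1/4$. Then with probability at least $1-(3/4)^{20}-0.06>0.9$, some batch passes and all three events hold on all 20 batches. Consider the batch that is kept.

At every point, we have both
$$|f-P^+|\le(P^+-P^-)+2r\qquad\text{and}\qquad|f-P^+|\le(P^+-P^-)+1+2|P^+|+|P^-|.$$
The first follows from $g^-\le f\le g^+$, and the second from $|f|=1$. Use the first on dense examples and the second on sparse ones. By Cauchy–Schwarz,
$$\hat{\mathbb E}|f-P^+|\le\hat{\mathbb E}[P^+-P^-]+O(\epsilon)+\sqrt{\eta+\epsilon^2}\cdot\sqrt{\hat{\mathbb E}\big[(1+2|P^+|+|P^-|)^2\big]}.$$
By (1) and (4), the first term is $O(\epsilon)$ and the last square root is $O(1)$. Hence $\hat{\mathbb E}|f-P^+|=O(\epsilon+\sqrt\eta)$.

We finish as in [KKMS08]. For uniform $t\in[-1,1]$, the probability that $\mathrm{sign}(P(x)-t)\ne y$ is at most $|y-P(x)|/2$. The empirical error of the output is therefore at most
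$$\tfrac12\hat{\mathbb E}|y-P|\le\tfrac12\hat{\mathbb E}|y-P^+|\le\hat{\mathbb E}[\mathbf 1_{f(x)\ne y}]+O(\epsilon+\sqrt\eta).$$
The third event converts this into the claimed bound on the true error. ∎

## 7 A tester-learner pair for convex sets with no density bound.

**Theorem 11.** *For every fixed $\epsilon\in(0,1/2]$, convex sets have a tester-learner pair in the sense of Definition 1 with error $O(\epsilon)$. It uses $n^{n/8}\epsilon^{-n}2^{O(n)}$ samples and time.*

Throughout this section, $\sigma=\epsilon^2n^{-1/4}$ and $\theta=e^{-n/2}$.

For a side $s\in\{\sigma,2\sigma\}$ and a shift $u\in[0,s)^n$, let $[x]_{s,u}$ be the point of $s\mathbb Z^n+u$ nearest to $x$. For fixed $x$ and uniform $u$, this point is distributed as $x+sz$, where $z$ is uniform on $[-1/2,1/2]^n$.

### 7.1 The tester.

Fix $s$ and $u$. Let $d$ and $q$ be the laws of $[x]_{s,u}$ under $D$ and $\nu$, respectively. Call a grid point *near* if its norm is at most $3\sqrt n$, and *far* otherwise.

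The cell of a near point lies within radius $4\sqrt n$. So all near points have $q(c)\ge q_0$ for some $q_0=\sigma^n2^{-O(n)}$. The cell of a far point lies outside radius $2\sqrt n$, so $q(\mathrm{far})\le\theta$. Define
$$Y=\sum_{c\text{ near}}\frac{d(c)^2}{q(c)}+2d(\mathrm{far})=1+q(\mathrm{far})+\sum_{c\text{ near}}\frac{(d(c)-q(c))^2}{q(c)}.$$
If $D=\nu$, then $Y\le1+\theta$. In general $Y\ge1$, and Cauchy–Schwarz gives $\|d-q\|_1\le2\sqrt{Y-1}+2\theta$.

From rounded samples $c_1,\dots,c_N$, form the unbiased estimate
$$\hat Y=\binom N2^{-1}\sum_{i<j}\frac{\mathbf 1[c_i=c_j\text{ is near}]}{q(c_i)}+\frac2N\sum_i\mathbf 1[c_i\text{ is far}].$$
It can be computed by sorting, since each $q(c)$ is a product of one-dimensional Gaussian integrals. For $N\ge q_0^{-1/2}$, the variance formula for U-statistics gives
$$\mathrm{Var}(\hat Y)=O\Big(\frac1N\sum_{\rm near}\frac{d^3}{q^2}+\frac1{N^2}\sum_{\rm near}\frac{d^2}{q^2}+\frac1N\Big)=O\Big(\frac{Y^2}{N\sqrt{q_0}}\Big).$$
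Here the two sums are bounded by $Y^{3/2}/\sqrt{q_0}$ and $Y/q_0$. By Chebyshev's inequality, $N=q_0^{-1/2}2^{O(n)}$ samples ensure $|\hat Y-Y|\le\theta Y$, except with probability $2^{-n}/100$.

**Testing algorithm.** For each of the two sides, draw $2^n$ uniform shifts. Compute $\hat Y$ for each shift from fresh samples. Accept if every estimate is at most $1+3\theta$.

This has the claimed cost, and it accepts $\nu$ with probability at least $0.98$.

Now suppose it accepts $D$ with probability at least $1/4$. If a fraction $\beta$ of the shifts for some side have $Y>1+5\theta$, then $(1-0.99\beta)^{2^n}\ge1/4$. Hence $\beta\le2^{1-n}$. We conclude:

> $(\star)$ For both sides $s$ and uniform $u$, the laws of $(u,[x]_{s,u})$ under $x\sim D$ and under $x\sim\nu$ are $2^{-\Omega(n)}$-close in total variation.

In particular, $\Pr_D[|x|>4\sqrt n]=2^{-\Omega(n)}$.

### 7.2 The learner.

Given $x$, draw a fresh shift $u$. Then draw $x'$ from $\nu$ conditioned on $[x']_{\sigma,u}=[x]_{\sigma,u}$. By $(\star)$, the pair $([x]_{\sigma,u},x')$ is $2^{-\Omega(n)}$-close in law to $([x_0]_{\sigma,u},x_0)$ with $x_0\sim\nu$.

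**Proposition 12.** *If $D$ satisfies $(\star)$, then every convex $K$ has $\Pr_{x\sim D}[\mathbf 1_K(x)\ne\mathbf 1_K(x')]=O(\epsilon)$.*

*Proof.* Let $\psi$ be tame, and put $\tilde\psi=\min(\psi,n)$. Taking $x=0$ in (3) shows that $\psi(0)\le2\sqrt n$. Hence $\tilde\psi=\psi$ on the ball of radius $5\sqrt n$.

Fix $x$ with $|x|\le4\sqrt n$. By the Poincaré inequality on the unit box, $\psi(x+\sigma z)$ has standard deviation at most $\sigma n^{1/4}=\epsilon^2$. By (2), its mean exceeds $\psi(x)$ by an amount between $0$ and $\mathbb E_z[\psi(x+2\sigma z)-\psi(x+\sigma z)]$. Thus
$$\mathbb E_z|\tilde\psi(x+\sigma z)-\tilde\psi(x)|\le\epsilon^2+\mathbb E_z\big[\tilde\psi(x+2\sigma z)-\tilde\psi(x+\sigma z)\big].\tag{5}$$

Average (5) over $x\sim D$. Points with $|x|>4\sqrt n$ contribute an error of $n2^{-\Omega(n)}=o(1)$. The right side involves only the laws of rounded points, so $(\star)$ lets us replace $D$ by $\nu$ there, at a further cost of $o(1)$.

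We now bound the right side under $\nu$. Each coordinate of $2\sigma z$ is a conditional mean of a uniform $\pm\sigma$ variable. That variable is in turn a conditional mean of a Gaussian with standard deviation $\sigma\sqrt{\pi/2}\le2\sigma$. Jensen's inequality and Proposition 10 give
$$\mathbb E\,\tilde\psi(x+2\sigma z)\le\mathbb E\,H_{2\sigma}\psi\le\mathbb E\psi+8\epsilon^4.$$
By (2) and $\|\psi\|\le\sqrt n$, we also have
$$\mathbb E\,\tilde\psi(x+\sigma z)\ge\mathbb E[\psi\,\mathbf 1_{|x|\le4\sqrt n}]\ge\mathbb E\psi-o(1).$$

It follows that $\mathbb E|\tilde\psi([x]_{\sigma,u})-\tilde\psi(x)|=O(\epsilon^2)$, both for $x\sim D$ and for $x\sim\nu$. The second case transfers to the pair $([x]_{\sigma,u},x')$. By the triangle inequality,
$$\mathbb E_{x\sim D}|\tilde\psi(x)-\tilde\psi(x')|=O(\epsilon^2).$$

Apply this to the tame functions of Proposition 9. Both $x$ and $x'$ lie within radius $5\sqrt n$ except with probability $2^{-\Omega(n)}$, so $\mathbb E|R^\pm(x)-R^\pm(x')|=O(\epsilon)$. Finally,
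$$|\mathbf 1_K(x)-\mathbf 1_K(x')|\le(R^+-R^-)(x')+|R^+(x)-R^+(x')|+|R^-(x)-R^-(x')|.$$
The first term also has expectation $O(\epsilon)$, because $x'$ is nearly Gaussian. ∎

*Proof of Theorem 11.* The learner runs the Gaussian agnostic learner of [KOS08] on the pairs $(x',y)$, with error $\epsilon$ and failure probability $0.01$. That algorithm uses $2^{o(n)}$ samples and time. The law of $(x',y)$ is $2^{-\Omega(n)}$-close to one with an exactly Gaussian marginal, so its guarantee changes by only $o(1)$.

By Proposition 12, the best convex set for $(x',y)$ has error at most $\mathrm{opt}+O(\epsilon)$. If $h$ is the returned hypothesis, the randomized predictor $x\mapsto h(x')$ therefore has error at most $\mathrm{opt}+O(\epsilon)$.

The random seed of this predictor consists of $u$ and $n$ uniform numbers used to sample within the cell. By Markov's inequality, a random seed increases the error by at most $\epsilon$ with probability $\Omega(\epsilon)$. Draw $O(1/\epsilon)$ seeds and select the best on $\mathrm{poly}(1/\epsilon)$ fresh samples. This gives a deterministic predictor with error at most $\mathrm{opt}+O(\epsilon)$, with overall probability at least $0.9$. ∎

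## 8 Lower bounds.

### 8.1 Theorem statements.

Below, $\epsilon_0>0$ and $B_0$ are absolute constants. The first two theorems hold in both settings.

**Theorem 13.** *Let $B\ge n^2$ and $n^{-1/2}\le\epsilon\le\epsilon_0$. Every tester-learner pair for $B$-bounded data with error $\epsilon$ uses*
$$2^{\Omega(\min\{n,\ \sqrt n\,\epsilon^{-1}\log B\})}$$
*samples in total.*

A $B$-bounded distribution has relative entropy at most $\ln B$. So the threshold $\Delta=o(\sqrt n)$ in Corollary 4 is also optimal.

**Theorem 14.** *Let $B\ge B_0$. Suppose a learner achieves error at most $0.4$, with probability at least $0.9$, whenever $D$ is $B$-bounded and $\mathrm{opt}=0$. Then it uses $2^{\Omega(\min\{n,\,B\sqrt n\})}$ samples.*

**Theorem 15.** *Every tester-learner pair for convex sets with error $\epsilon_0$, in the sense of Definition 1, uses at least $n^{n/8}2^{-O(n)}$ samples in total.*

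Theorem 15 uses random points, as in [RV23], with parameters chosen to match Theorem 11.

### 8.2 A technical lemma about planted regions.

**Definition 16.** Let $W$ be a set with $\nu(W)=\alpha>0$, and let $\nu_W$ be $\nu$ conditioned on $W$. An *$(\alpha,p,\Lambda)$-planting* is a random pair $(S,\pi)$, where $S$ is a set and $\pi$ is a distribution on $S\cap W$, with the following properties.

1. The average of $\pi$ is $\nu_W$.
2. $\Pr[x\in S]\le p$ for every $x\in W$.
3. $\pi\le(\Lambda/p)\,\nu_W$ always. The value $\Lambda=\infty$ means that this condition is dropped.
4. Every finite union of possible sets $S$ is the positive set of a function in $\mathcal F$.

Properties 2 and 3 force $\Lambda\ge1$.

**Lemma 17.** *Suppose an $(\alpha,p,\Lambda)$-planting exists, with $p$ below a sufficiently small absolute constant. Let $L=\lceil\log_2(1/p)\rceil$.*

*(a) A tester-learner pair for $4000L\Lambda$-bounded data with error $\alpha/3$ needs $\Omega(p^{-1/2})$ samples. For $\Lambda=\infty$, this refers to Definition 1.*

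*(b) A learner as in Theorem 14, with $B=4000\Lambda/\alpha$, needs $\Omega(1/p)$ samples.*

*Proof.* Let $M=\lfloor1/(1000p)\rfloor$. An *instance* consists of independent copies $(S_j,\pi_j)$ of the planting and independent uniform signs $\xi_j$, for $j\in[M]$.

Given an instance, draw $j$ uniformly and then $x\sim\pi_j$. Let $\beta_\ell$ be the probability that $x$ belongs to at least $\ell$ sets $S_i$ with $i\ne j$. By property 2 and a union bound, the average of $\beta_\ell$ over instances is at most $(Mp)^\ell\le1000^{-\ell}$. Since $1000^{-L}\le p^9$, Markov's inequality shows that with probability at least $0.97$,
$$\beta_1\le1/20\qquad\text{and}\qquad\beta_L\le p^8.\tag{6}$$
Let $f\in\mathcal F$ be positive exactly on the union of the sets $S_j$ with $\xi_j=+1$. If $x$ lies in $S_j$ and in no other set, then $f(x)=\xi_j$.

**Part (a).** Define a distribution $Q$ on pairs as follows.

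- With probability $1-\alpha$, draw $x$ from $\nu$ conditioned to lie outside $W$, and give it a uniform label.
- With probability $\alpha$, draw a uniform index $j$ and output $x\sim\pi_j$ with label $\xi_j$.

Suppose each algorithm uses at most $N\le\sqrt M/100$ samples.

*The tester.* Except with probability $N^2/M$, the indices behind the samples are distinct. Condition on this and average over the instance. By property 1, the samples are then i.i.d. from $\nu$ with uniform labels. The average acceptance probability is therefore at least $0.74$. It follows that, for more than a $0.6$ fraction of instances, $\mathcal T$ accepts $Q$ with probability at least $0.3$.

*The learner.* Its output $h$ has correlation
$$\mathbb E_Q[y\,h(x)]=\frac\alpha M\sum_j\xi_j\,\mathbb E_{\pi_j}[h].$$
Condition on the pairs $(S_j,\pi_j)$, the samples, their indices and the learner's coins. The signs of the unseen indices remain independent and uniform. So the expected absolute correlation is at most $\alpha(N/M+1/\sqrt M)$. For large $M$, at least a $0.99$ fraction of instances therefore have the following property: with probability at least $0.9$, the correlation of $h$ is at most $\alpha/10$.

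Fix an instance that satisfies (6) and both of these conclusions. The correlation of $f$ is at least $\alpha(1-2\beta_1)\ge0.9\alpha$. Thus, with probability at least $0.9$, we have $\mathrm{err}(h)\ge\mathrm{err}(f)+0.4\alpha$.

*The density.* Obtain $Q'$ from $Q$ by conditioning away the points of $W$ that lie in more than $L$ sets. The removed mass is $\alpha\beta_L\le\alpha p^8$. This changes each error by at most $\alpha p^8$, and each algorithm's output distribution by at most $Np^8$. Hence $\mathcal T$ accepts $Q'$ with probability above $1/4$, while $\mathcal A$ has excess error above $\alpha/3$ with probability above $0.8$.

Outside $W$, the marginal of $Q'$ has density at most $2$. Inside $W$, at most $L$ of the distributions $\pi_j$ contribute at any point. By property 3, the density there is at most $2L\Lambda/(Mp)\le4000L\Lambda$. So $Q'$ violates composability.

**Part (b).** Fix pairs $(S_j,\pi_j)$ satisfying (6). Draw $j$ uniformly and $x\sim\pi_j$, conditioned on $x$ lying in no other set, and label $x$ by $\xi_j$. The function $f$ has zero error. The marginal does not depend on the signs, and its density is at most $2\Lambda/(Mp\alpha)\le4000\Lambda/\alpha$.

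Each index has probability at most $2/M$. With $N\le M/100$ samples, the expected error over random signs is therefore at least $\frac12(1-2N/M)\ge0.49$. The assumed guarantee would make it at most $0.9\cdot0.4+0.1=0.46$. ∎

### 8.3 Planting subcubes and caps.

**Proposition 18.** *In both settings, for every $a\in[n^{-1/2},1]$ and every integer $1\le w\le n/16$, there is an $(\alpha,p,\Lambda)$-planting with*
$$\alpha=\Theta(a),\qquad\log(1/p)=\Theta(w),\qquad\Lambda=e^{O(aw/\sqrt n)}.$$

*Proof.* The *level* of $x$ is its number of $+1$ coordinates on the cube, and its norm in Gaussian space. We take $W$ to be a range of levels, and $S$ to be a random permutation or rotation of a fixed set.

Let $p(\ell)$ be the fraction of level $\ell$ occupied by $S$. By symmetry, it equals $\Pr[x\in S]$ for every $x$ on that level. To sample from $\pi$, draw a level as under $\nu_W$, and then a uniform point of $S$ on that level.

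Symmetry gives property 1. Properties 2 and 3 hold with $p=\max p(\ell)$ and $\Lambda=\max p(\ell)/\min p(\ell)$, where $\ell$ ranges over the levels of $W$.

*Monotone setting.* Let $W$ consist of $\lfloor a\sqrt n\rfloor$ consecutive levels, starting at $\lceil n/2\rceil$. Then $\alpha=\Theta(a)$. Let $S$ be the set of points equal to $+1$ on a random set of $w$ coordinates. Unions of such sets are upward closed, which gives property 4. On the levels of $W$,
$$4^{-w}\le p(\ell)=\frac{\binom\ell w}{\binom nw}\le(2/3)^w,\qquad\frac{p(\ell+1)}{p(\ell)}=1+\frac w{\ell+1-w}\le1+\frac{4w}n.$$
Hence $\Lambda\le e^{4aw/\sqrt n}$.

*Convex setting.* Let $W=\{x:\sqrt n\le|x|\le\sqrt n+a\}$, so that $\alpha=\Theta(a)$. Let $S=\{x:v\cdot x>\sqrt w\}$ for a uniform unit vector $v$. The complement of a union of such sets is convex, which gives property 4.

Put $G(t)=-\ln\Pr[v_1>t]$, so that $p(\ell)=e^{-G(\sqrt w/\ell)}$. The density of $v_1$ is proportional to $(1-t^2)^{(n-3)/2}$. It is log-concave, so $G$ is convex. The standard estimates for spherical caps give $G(t)\ge nt^2/2$ for $t\ge0$, and $G(t)=O(nt^2)$ for $n^{-1/2}\le t\le1/2$.

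Let $t_0=\sqrt{w/n}$ and $t_1=\sqrt w/(\sqrt n+a)$. Then $\ln(1/p)=G(t_1)=\Theta(w)$. By convexity,
$$\ln\Lambda=G(t_0)-G(t_1)\le\frac{t_0-t_1}{t_0}\big(G(2t_0)-G(t_0)\big)=O(aw/\sqrt n).\qquad∎$$

### 8.4 Proofs of the hardness theorems.

*Proof of Theorem 13.* Use Proposition 18 with $a=C_1\epsilon$, where the constant $C_1\ge1$ ensures $\alpha\ge3\epsilon$. Take
$$w=\big\lfloor c_1\min\{n,\ \sqrt n\,\epsilon^{-1}\ln B\}\big\rfloor.$$
For a small enough constant $c_1$, we have $\Lambda\le B^{1/4}$. Since $L=O(n)$ and $B\ge n^2$, it follows that $4000L\Lambda\le B$. Lemma 17(a) gives the bound $2^{\Omega(w)}$. ∎

*Proof of Theorem 14.* It suffices to treat $B\le\sqrt n$. Use Proposition 18 with $a=B_0/B$ and $w=\lfloor c_1\sqrt n/a\rfloor$. Choose $c_1$ small enough that $\Lambda\le2$ and $w\le n/16$. For large enough $B_0$, we have $4000\Lambda/\alpha\le B$. Lemma 17(b) gives the bound $2^{\Omega(w)}=2^{\Omega(B\sqrt n)}$. ∎

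*Proof of Theorem 15.* Let $W=\{x:\sqrt n\le|x|\le\sqrt n+1\}$, so that $\alpha=\Omega(1)$. Draw $z\sim\nu_W$. Let $S=\{x:z\cdot x\ge n\}$, and let $\pi$ be the point mass at $z$.

If $x\in W\cap S$, then $|x-z|^2\le2(\sqrt n+1)^2-2n\le6\sqrt n$. A ball of radius $R$ has volume at most $(2\pi eR^2/n)^{n/2}$, and hence Gaussian measure at most $(eR^2/n)^{n/2}$. So this is a planting with $\Lambda=\infty$ and
$$p=\alpha^{-1}(6e/\sqrt n)^{n/2}=n^{-n/4}2^{O(n)}.$$
Apply Lemma 17(a). ∎

## 9 How much independence do monotone functions need?

A distribution on $\{\pm1\}^n$ is *$t$-wise independent* if every set of at most $t$ coordinates is uniformly distributed.

**Theorem 19.** *Fix $\epsilon,c\in(0,1/2)$.*

*(a) Monotone functions can be agnostically learned with excess error $\epsilon$ in time $2^{O(\sqrt n\log^2n)}$ under every $\lceil n/2\rceil$-wise independent distribution.*

*(b) There is a $(1/2-c)n$-wise independent distribution under which learning them to error $0.4$, with probability $0.9$, needs $2^{\Omega(n)}$ samples. This holds even without noise.*

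*Proof.* (a) Let $\omega$ be the density of $D$, and let $x^{\oplus i}$ be $x$ with coordinate $i$ flipped. Since $\omega\ge0$,
$$0\le\sum_i\mathbb E[\omega(x)\omega(x^{\oplus i})]=\sum_S(n-2|S|)\,\hat\omega(S)^2.$$
We have $\hat\omega(\emptyset)=1$, and every other nonzero coefficient has $|S|\ge n/2+1$. Hence $\mathbb E[\omega^2]\le1+n/2$. It follows that $\eta_B(D)\le\Pr_D[\omega>B]\le n/B$.

Apply Theorem 3 with $B=n/\epsilon^2$. Then $k=O(\sqrt n\log n)$, so $2k\le n/2$. Each product $\Psi_i\Psi_j$ is $\pm1$-valued and has the same mean under $D$ as under $\nu$. The completeness proof therefore shows that $\mathcal T$ accepts $D$ with probability at least $3/4$. So $\mathcal A$ has excess error $O(\epsilon)$, and we rescale $\epsilon$.

(b) Identify the cube with $\mathbb F_2^n$. Choose a uniform binary matrix with $n$ columns and $d=\lfloor c^2n\rfloor$ rows. Two union bounds show that, with probability $1-o(1)$, it has both of the following properties.

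- Every nontrivial combination of rows has weight above $(1/2-c)n$. The failure probability is at most $2^de^{-2c^2n}$.
- No nonzero vector of weight at most $2n^{2/3}$ lies in the kernel. The failure probability is at most $2^{o(n)-d}$.

Let $D$ be uniform on the kernel of such a matrix. The kernel has at least $2^{n/2}$ points, and the first property makes $D$ a $(1/2-c)n$-wise independent distribution.

By Chebyshev's inequality, a $1-o(1)$ fraction of the kernel has weight within $n^{2/3}$ of $n/2$. No two of these points are comparable. Indeed, the distance between comparable points is the difference of their weights, which would contradict the second property.

Label these points independently and uniformly. Label all points above this range of weights by $+1$, and all points below it by $-1$. Every such labeling extends to a monotone function. A learner with at most $2^{n/4}$ samples sees a vanishing fraction of the random labels, so its expected error is at least $1/2-o(1)$. The required guarantee would make the expected error at most $0.46$. ∎

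## References

[ABGM14] D. Ahlberg, E. Broman, S. Griffiths, R. Morris. Noise sensitivity in continuum percolation. *Israel J. Math.*, 2014.

[Bal93] K. Ball. The reverse isoperimetric problem for Gaussian measure. *Discrete Comput. Geom.*, 1993.

[BCOST15] E. Blais, C. Canonne, I. Oliveira, R. Servedio, L.-Y. Tan. Learning circuits with few negations. RANDOM 2015.

[BDF26] M. Bun, R. Desai, R. Ferreira Pinto Jr. Testing distributions against bounded distinguishers. arXiv:2607.15645.

[BT96] N. Bshouty, C. Tamon. On the Fourier spectrum of monotone functions. *J. ACM*, 1996.

[DIKM26] I. Diakonikolas, G. Iakovidis, D. Kane, M. Ma. Gaussian partitioning for reliable learning of multi-index models. arXiv:2611.05264.

[FT05] J. Friedman, J.-P. Tillich. Generalized Alon–Boppana theorems and error-correcting codes. *SIAM J. Discrete Math.*, 2005.

[GKK23] A. Gollakota, A. Klivans, P. Kothari. A moment-matching approach to testable learning and a new characterization of Rademacher complexity. STOC 2023.

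[GR00] O. Goldreich, D. Ron. On testing expansion in bounded-degree graphs. ECCC, 2000.

[GSSV24] S. Goel, A. Shetty, K. Stavropoulos, A. Vasilyan. Tolerant algorithms for learning with arbitrary covariate shift. NeurIPS 2024.

[HRS20] N. Haghtalab, T. Roughgarden, A. Shetty. Smoothed analysis of online and differentially private learning. NeurIPS 2020.

[HY22] N. Harms, Y. Yoshida. Downsampling for testing and learning in product distributions. ICALP 2022.

[KKMS08] A. Kalai, A. Klivans, Y. Mansour, R. Servedio. Agnostically learning halfspaces. *SIAM J. Comput.*, 2008.

[KOS08] A. Klivans, R. O'Donnell, R. Servedio. Learning geometric concepts via Gaussian surface area. FOCS 2008.

[KSV24] A. Klivans, K. Stavropoulos, A. Vasilyan. Testable learning with distribution shift. COLT 2024.

[KSV26] A. Klivans, K. Stavropoulos, A. Vasilyan. Sandwiching polynomials for geometric concepts with low intrinsic dimension. arXiv:2602.24178.

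[Lif20] N. Lifshitz. Hypergraph removal lemmas via robust sharp threshold theorems. *Discrete Analysis*, 2020.

[Naz03] F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis*, 2003.

[NS09] M. Navon, A. Samorodnitsky. Linear programming bounds for codes via a covering argument. *Discrete Comput. Geom.*, 2009.

[O'D14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[PSW26] L. Pesenti, L. Slot, M. Wiedmer. Agnostic learning in (almost) optimal time via Gaussian surface area. arXiv:2603.06027.

[RV23] R. Rubinfeld, A. Vasilyan. Testing distributional assumptions of learning algorithms. STOC 2023. arXiv:2204.07196.

[Tal96] M. Talagrand. How much are increasing sets positively correlated? *Combinatorica*, 1996.
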